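# Piecewise Constant Prediction: Exact Minimax Regret and Optimal Update Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the cost of restricting a sequential predictor to $m$ constant pieces. For pieces of equal length $T$, the minimax regret is exactly $T$ times that of the unconstrained $m$-round game, for every finite alphabet and every convex loss. For logarithmic loss we give the minimax strategy in closed form. Ordentlich, Weinberger and Wu proved this identity for binary Hamming loss, and obtained the leading term $(T/2)\log n$ for binary logarithmic loss. We then show that their multiplicative penalty becomes additive when the pieces are placed optimally. For $d+1$ symbols and average piece length $T=n/m=O(n^{1/3})$, the minimax redundancy is $\frac d2\log(n/T^2)+2dT+O(1)$ if the update times are fixed in advance, and $\frac d2\log(n/T^3)+2dT+O(1)$ if they may depend on the data. The leading term is determined whenever $m\to\infty$.**

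## I. Introduction

A predictor reads a sequence $x^n$ over a finite alphabet, one symbol at a time. Before each symbol it chooses an action, and it is then charged a loss that depends on the action and the symbol. Its *regret* is its total loss minus the *Bayes envelope*, the loss of the best single action in hindsight. In data compression the action is a distribution $p$, the loss is $-\log p(x_t)$, and the regret is called *redundancy*. The smallest possible worst case regret is attained by Cover's predictor [2] for binary Hamming loss, and by Shtarkov's normalized maximum likelihood (NML) code [3] for compression. The Krichevskii–Trofimov estimator [4] attains the leading term of the NML redundancy.

Suppose now that changing the action is expensive, so that the predictor can afford only $m$ constant pieces. How much regret does this cost, and where should the pieces begin?

Ordentlich, Weinberger and Wu [1] studied binary sequences and pieces of equal length $T=n/m$. For Hamming loss, they showed that the minimax regret is $T$ times Cover's regret at horizon $m$, and presented this equality as a special feature of that loss. For compression, they proved that the minimax redundancy is $(T/2)\log n+O(1)$, with a remainder depending on $T$, and left the minimax strategy open.

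Related constraints have since been studied in online convex optimization. Against an adaptive adversary, Chen, Yu, Lawrence and Karbasi [5] showed that the regret with $m$ freely placed pieces is $\Theta(n/\sqrt m)$. For strongly convex Lipschitz losses, Sherman and Koren [6] gave a lower bound $\Omega(n/m)$ and an upper bound $O((n/m)\log m)$. Qiao and Wu [7] found the order of the regret for convex Lipschitz losses when unequal blocks are imposed on the predictor. These results do not cover logarithmic loss, which is unbounded.

In Section II, we show that the equality in [1] holds for every finite alphabet and every convex loss. In Section III, we solve the compression game with equal blocks exactly. The minimax strategy is the NML rule for horizon $m$, evaluated at fractional counts.

Section IV contains our main result, on freely placed updates. Blocks of linearly growing length reduce the redundancy from about $\frac{dT}{2}\log m$ to at most $\frac d2\log n+2dT+d$, where $d+1$ is the alphabet size. The coefficient $2d$ is optimal even when the update times depend on the data. For $T=O(n^{1/3})$ we find the minimax redundancy to within an additive constant, and it follows that data-dependent timing saves $\frac d2\log T+O(1)$ nats.

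Throughout, the alphabet $\mathcal A$ has size $k=d+1\ge2$, and logarithms are natural. We write $N(x)$ for the vector of symbol counts of $x$, $|N|=\sum_aN_a$, $e_a$ for the unit vectors, $u$ for the uniform distribution, and $\|\cdot\|$ for the Euclidean norm. Constants implied by $O(\cdot)$ and $\asymp$ depend only on $k$. As in [1], a strategy is a deterministic map from past symbols to actions. We do not consider randomized update times.

## II. Piecewise constant minimax prediction with general losses

Let the actions form a convex set, and let the loss $\ell(b,a)\in[0,\infty]$ be convex in the action $b$. Assume that some action has finite loss on all symbols. This covers logarithmic loss, as well as the expected loss in any game with finitely many pure actions. The Bayes envelope $B(N)=\inf_b\sum_aN_a\ell(b,a)$ is concave and positively homogeneous on nonnegative real vectors.

Fix block lengths $T_1,\dots,T_r$ and a vector $N$ of past counts. For a set $\mathcal Y$ of sequences of length $\sum_iT_i$, define
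$$V(N,\mathcal Y)=\inf_b\max_{y\in\mathcal Y}\{\mathcal L(b,y)-B(N+N(y))\},$$
where $b$ ranges over strategies whose action is constant on each block, and $\mathcal L$ is the cumulative loss. Let $\mathcal Y_{\rm all}$ contain all sequences, and $\mathcal Y_{\rm c}$ those that are constant on each block.

**Theorem 1.** *For all block lengths and all $N$, $V(N,\mathcal Y_{\rm all})=V(N,\mathcal Y_{\rm c})$.*

**Corollary 1.** *The minimax regret $R_T(n)$ for block length $T$ and horizon $n$ satisfies $R_T(mT)=TR_1(m)$.*

The corollary is the case $N=0$, $T_i=T$: on $\mathcal Y_{\rm c}$, both the loss and the envelope are $T$ times those of the $m$-round game. Binary Hamming loss gives Theorem 1 and Corollary 1 of [1]. The proof samples one position per block, a device familiar from reductions between bandit and full-information problems [8].

*Proof of Theorem 1:* Only the inequality "$\le$" needs proof. Given $y$, draw a uniformly random position in each block, independently, and let $Y_i$ be the symbol drawn from block $i$. Let $Y\in\mathcal Y_{\rm c}$ be obtained by filling block $i$ with $Y_i$.

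Given a strategy $b$ with block actions $b_i$, define $\bar b_i(y)=E\,b_i(Y)$. This depends only on the blocks of $y$ preceding block $i$, so $\bar b$ is a valid strategy. Since $b_i(Y)$ is independent of $Y_i$, convexity gives
$$\sum_{t\in\text{block }i}\ell(\bar b_i(y),y_t)\le T_i\,E\,\ell(b_i(Y),Y_i).$$
Also $EN(Y)=N(y)$, so $B(N+N(y))\ge E\,B(N+N(Y))$ by concavity. Hence
$$\mathcal L(\bar b,y)-B(N+N(y))\le E\{\mathcal L(b,Y)-B(N+N(Y))\},$$
and the right side is at most the maximum over $\mathcal Y_{\rm c}$. □

## III. Exact minimax data compression with equal blocks

From now on the loss is logarithmic. Put
$$\Phi(N)=-B(N)=\sum_aN_a\log\frac{N_a}{|N|},\qquad\Phi(0)=0.$$
This function is convex, and the redundancy on $x$ is its code length plus $\Phi(N(x))$. For real $v\ge0$, define
$$S_j(v)=\sum_{y\in\mathcal A^j}\exp\Phi(v+N(y)),$$
so that $S_j(v)=\sum_aS_{j-1}(v+e_a)$. Let $\tilde R_T(n)$ denote the minimax redundancy with block length $T$.

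**Theorem 2.** *Suppose that the past counts are $N$ and that $j\ge1$ blocks of length $T$ remain. The value $V(N,\mathcal Y_{\rm all})$ of the remaining game is $T\log S_j(N/T)$, and the unique minimax assignment for the next block is*
$$p^*(a)=\frac{S_{j-1}(N/T+e_a)}{S_j(N/T)}.\tag{1}$$
*In particular, as $m\to\infty$, with an $o(1)$ term independent of $T$,*
$$\tilde R_T(mT)=T\log S_m(0)=T\Big[\frac d2\log\frac m{2\pi}+\log\frac{\pi^{k/2}}{\Gamma(k/2)}+o(1)\Big].\tag{2}$$

*Proof:* We use backward induction with a convex value function, as [1] does for Hamming loss. Write $V_j(N)$ for the value. Then $V_0(N)=\Phi(N)=T\log S_0(N/T)$, and
$$V_j(N)=\min_p\max_{|z|=T}\{-z\cdot\log p+V_{j-1}(N+z)\},$$
where $z$ is the count vector of the next block.

The function $\log S_{j-1}$ is convex, being the logarithm of a sum of exponentials of convex functions. By the induction hypothesis, the maximum is therefore attained at some $z=Te_a$, and it equals
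$$T\log S_j(N/T)+T\max_a\log\frac{p^*(a)}{p(a)}.$$
The last term is nonnegative and vanishes only for $p=p^*$. This completes the induction. Finally, $\log S_m(0)$ is the NML redundancy, whose expansion is the bracket in (2) by [9]. □

For binary sequences, (2) reads $\frac T2\big[\log\frac{\pi n}{2T}+o(1)\big]$. This identifies the remainder in Theorem 2 of [1].

## IV. Minimax data compression with freely placed updates

Let $1\le m\le n$, and put $T=n/m$, which need not be an integer. Let $\tilde R_{\rm fix}(n,m)$ be the minimax redundancy when the predictor first chooses a schedule $0=\tau_0\le\tau_1\le\dots\le\tau_m=n$ and then uses one assignment on each block $(\tau_{i-1},\tau_i]$. Let $\tilde R_{\rm ad}(n,m)$ be the minimax redundancy over all strategies whose assignment changes at most $m-1$ times on every sequence.

**Theorem 3.** *Uniformly in $1\le m\le n$,*
$$\tilde R_{\rm fix}(n,m)=\frac d2\log\frac n{T^2}+2dT+O\big(1+\sqrt{T^3/n}\big),\tag{3}$$
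$$\tilde R_{\rm ad}(n,m)=\frac d2\log\frac n{T^3}+2dT+O\big(1+\sqrt{T^3/n}\big).\tag{4}$$

**Corollary 2.** *As $m\to\infty$, uniformly in $n\ge m$, both redundancies equal $(1+o(1))\big(\frac d2\log n+\frac{2dn}m\big)$. The unconstrained leading term $\frac d2\log n$ is attainable if and only if $T=o(\log n)$.*

The corollary follows from $\sqrt{T^3/n}=T/\sqrt m$ and monotonicity in $m$. By contrast, (2) shows that equal blocks lose the unconstrained leading term already at $T=2$.

We first give an explicit scheme and a counting estimate. We then prove the lower and upper bounds of Theorem 3.

### A. An explicit scheme and a counting estimate

Suppose that the past counts are $N$, with $t=|N|$. We denote by $\rho$ the increase in redundancy caused by a further string. If that string has counts $z$ and is coded with a single assignment $p$, then
$$\rho=-z\cdot\log p+\Phi(N+z)-\Phi(N),$$
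which is convex in real $z\ge0$. By concavity of the logarithm, for real $L>0$,
$$\Phi(N+Le_a)-\Phi(N)=\int_0^L\log\frac{N_a+s}{t+s}\,ds\le L\log\Big(N_a+\frac L2\Big)-\int_0^L\log(t+s)\,ds.\tag{5}$$

The following rule is the add-$T/2$ estimator of [1], with $T$ replaced by the length of the current block.

**Proposition 1.** *On a block of length $L$, the assignment $p(a)=(N_a+L/2)/(t+kL/2)$ gives*
$$\rho\le\frac{dL^2}{2t+L}\le2d\big(\sqrt{t+L}-\sqrt t\big)^2.\tag{6}$$
*With the schedule $\tau_i=\lceil ni^2/m^2\rceil$, its redundancy on every sequence is at most*
$$\frac d2\log n+2dT+d.\tag{7}$$

*Proof:* By convexity it suffices to take $z=Le_a$. Put $y=L/(2t+L)\in(0,1]$. Then (5) gives $\rho/L\le\log(1+dy)+I(y)$, where
$$I(y)=-\frac12\int_{-1}^1\log(1+ys)\,ds=\sum_{j\ge1}\frac{y^{2j}}{2j(2j+1)}.$$
The ratio $I(y)/y^2$ increases, whereas $(y-\log(1+y))/y^2=\int_0^1s(1+ys)^{-1}ds$ decreases. Both equal $1-\log2$ at $y=1$, so $I(y)\le y-\log(1+y)$. Since $\log(1+dy)\le\log(1+y)+(d-1)y$, we get $\rho\le Ldy$. The second inequality in (6) follows from $(\sqrt{t+L}+\sqrt t)^2\le2(2t+L)$.

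For (7), let $\delta=\sqrt n/m$. The length $L_i$ of block $i$ satisfies
$$L_i\le\delta^2(2i-1)+1\le\delta(\sqrt{\tau_i}+\sqrt{\tau_{i-1}})+1.$$
Therefore
$$\frac{L_i^2}{\tau_i+\tau_{i-1}}\le2\delta(\sqrt{\tau_i}-\sqrt{\tau_{i-1}})+\frac{\tau_i-\tau_{i-1}}{\tau_i+\tau_{i-1}}.$$
The first terms sum to $2\delta\sqrt n=2T$. The second term is $1$ for $i=1$, and at most $\frac12\log(\tau_i/\tau_{i-1})$ for $i>1$. □

Call a distribution *balanced* if all its entries are at least $1/(2k)$.

**Lemma 1.** *For integers $t\ge1$ and $0\le K=O(t)$,*
$$Z(t,K):=\sum_{x\in\mathcal A^t}\exp\big\{\Phi(N(x))-K\|N(x)/t-u\|^2\big\}\asymp\Big(\frac t{1+K}\Big)^{d/2}.$$
*For $t\ge2k$, the same estimate holds for the sum restricted to balanced types.*

*Proof:* The claim is trivial for $t<2k$. By Stirling's formula, the sum of $e^\Phi$ over the sequences with counts $N$ is $\asymp\sqrt t\prod_a(N_a+1)^{-1/2}$. For balanced types this is $\asymp t^{-d/2}$. These types form a $d$-dimensional lattice of mesh $\asymp1/t$ in a fixed neighborhood of $u$, so their Gaussian factors sum to $\asymp(t/\sqrt{1+K})^d$.

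Every other type is at distance at least $1/(2k)$ from $u$. Since some count is at least $t/k$, these types contribute
$$O\Big(e^{-K/(4k^2)}\Big(\sum_{j=0}^t(j+1)^{-1/2}\Big)^d\Big)=O\big(e^{-K/(4k^2)}t^{d/2}\big).\qquad\square$$

### B. Proof of the lower bounds in Theorem 3

As in [5], the adversary repeats its move until the predictor switches. We choose the move by means of a potential that charges a price $\lambda$ for each update.

*The potential.* Put
$$\lambda=\frac{2dT^2}n,\qquad\varphi(t)=4dT\big(1-\sqrt{t/n}\big).$$
Then $\lambda m=2dT$, $\varphi(n)=0$, and $\varphi'(t)=-\sqrt{2d\lambda/t}$. With $t=|N|$ and $\theta=N/t$, define
$$\Psi(N)=\Phi(N)+\varphi(t)G(\theta),$$
where $G$ is a smooth function from the simplex to $[0,1]$, depending only on $k$:

- For (3), $G=1$ on balanced distributions, and $G=0$ whenever some $\theta_a\le1/(4k)$.
- For (4), $G(\theta)=\prod_a(k\theta_a)$.

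Write $\partial_a=\partial/\partial N_a$. We have $\partial_a\theta=(e_a-\theta)/t$, $\partial_a^2\theta=-2(e_a-\theta)/t^2$, and $\|e_a-\theta\|\le2(1-\theta_a)$. Hence
$$\partial_aG=O\big((1-\theta_a)/t\big),\qquad\partial_a^2G=O\big((1-\theta_a)/t^2\big).$$
For $t\le n$ we also have $\varphi=O(T)$, $\varphi'=O(T/t)$ and $\varphi''\ge0$. Since $\partial_a^2\Phi=(1-\theta_a)/N_a\ge(1-\theta_a)/t$, there is a constant $C_0\ge2k$ such that
$$\partial_a^2\Psi\ge\Big(1-\frac{C_0T}t\Big)\frac{1-\theta_a}{N_a}\qquad(N_a>0,\ t\le n).\tag{8}$$

If $m<C_0$, the error terms in (3) and (4) absorb the main terms, and the lower bounds follow from nonnegativity of the minimax redundancy. Assume therefore that $m\ge C_0$, and set
$$t_0=\lceil\max(n/T^2,\,C_0T)\rceil\le n.$$

*One run.* Let $t\ge t_0$, and let $p$ be the predictor's next assignment. Below, $a$ ranges over the symbols with $N_a>0$. Put $\beta=1-C_0T/t\in[0,1]$ and $A_a=\beta(1-\theta_a)/N_a$. By (8), for $0\le s\le n-t$,
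$$\partial_a^2\Psi(N+se_a)\ge\frac{\beta(t-N_a)}{(N_a+s)(t+s)}\ge\frac{A_a}{(1+s/N_a)^3}.$$
Integrating twice shows that a run of $j$ copies of $a$ satisfies
$$-j\log p(a)+\Psi(N+je_a)-\Psi(N)+\lambda\ge j\,[\,c_a+f_a(j)\,],\tag{9}$$
where
$$c_a=-\log p(a)+\partial_a\Psi(N),\qquad f_a(j)=\frac{A_a}{2(1/j+1/N_a)}+\frac\lambda j.$$
Since $\partial_a\Phi=\log\theta_a$ and $\sum_a\theta_a\partial_a\theta=0$,
$$\sum_a\theta_ac_a=D(\theta\|p)+\varphi'(t)G(\theta)\ge-\sqrt{2d\lambda/t}\;G(\theta).\tag{10}$$
We claim that the adversary can choose $a$ so that the bracket in (9) is at least $-r(t)$, where
$$r(t)=\frac{C_0T}t\sqrt{\frac{2d\lambda}t}+\frac{4k\lambda}t.$$

With a fixed schedule, $j$ is known before $a$ is chosen. If $G(\theta)=0$, the claim follows from (10) and $f_a\ge0$. Otherwise every $N_a$ is at least $t/(4k)$. With $v=1/j+4k/t$,
$$\sum_a\theta_af_a(j)\ge\frac{\beta d}{2tv}+\lambda v-\frac{4k\lambda}t\ge\sqrt{\frac{2d\beta\lambda}t}-\frac{4k\lambda}t.$$
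Adding (10) and using $1-\sqrt\beta\le C_0T/t$ proves the claim.

With data-dependent updates, the same $a$ must work for all $j$. The arithmetic–geometric mean inequality gives
$$f_a(j)\ge f_a^*:=\sqrt{2\lambda A_a}-\lambda/N_a\quad\text{for all }j.$$
It also gives $1-\theta_a\ge d\prod_{b\ne a}\theta_b^{1/d}$, and then
$$\sum_a\sqrt{\theta_a(1-\theta_a)}\ge\sqrt d\,G(\theta)^{1/k}\ge\sqrt d\,G(\theta).$$
Thus $\sum_a\theta_af_a^*\ge\sqrt{2d\beta\lambda/t}\,G(\theta)-k\lambda/t$. By (10), a symbol maximizing $c_a+f_a^*$ satisfies the claim.

*The whole sequence.* The predictor defines a distribution on $\mathcal A^{t_0}$. Hence, for some prefix $x^{t_0}$, the code length plus $\Psi(N(x^{t_0}))$ is at least
$$F=\log\sum_{x\in\mathcal A^{t_0}}e^{\Psi(N(x))}.$$
Continue this prefix with runs chosen as above. End a run at the predictor's next update, at the next time of the form $2^it_0$, or at $n$, whichever comes first. There are at most $m+\log_2m$ runs. Each has $j\le t$, so $jr(t)=O\big(\int_t^{t+j}r(s)\,ds\big)$.

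Sum (9) over the runs. Since $\Psi=\Phi$ at time $n$, the redundancy is at least
$$F-\lambda m-O\Big(\lambda\log m+\frac{T^2}{\sqrt{nt_0}}\Big)=F-2dT-O\big(\sqrt{T^3/n}\big).\tag{11}$$
Here we used $t_0\ge T$ and $\lambda=2dT/m$.

It remains to bound $F$. The choice of $t_0$ gives $\varphi(t_0)=4dT-O(1+\sqrt{T^3/n})$. For (3), restricting the sum to balanced types and applying Lemma 1 gives
$$F\ge\varphi(t_0)+\tfrac d2\log t_0-O(1).$$
For (4), $G$ attains its maximum $1$ at the interior point $u$, so $G(\theta)\ge1-C_1\|\theta-u\|^2$ for a constant $C_1$. Lemma 1 then gives
$$F\ge\varphi(t_0)+\log Z(t_0,4dC_1T)\ge\varphi(t_0)+\tfrac d2\log(t_0/T)-O(1).$$
Substituting in (11) and using $t_0\ge n/T^2$ proves both lower bounds. □

### C. Proof of the upper bounds in Theorem 3

Data-dependent timing helps when the empirical distribution is not uniform, because a piece can then last longer on frequent symbols than on rare ones. The next two lemmas quantify this. In both, $t=|N|>0$ and $\theta=N/t$. They allow a linear term $g\cdot z$, which we will use to offset changes in $\theta$.

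**Lemma 2.** *Let $L_a>0$ and $g_a\in\mathbb R$ satisfy $\eta:=\max_a(L_a/t+|g_a|)=O(1)$. There is an assignment $p$ such that, for all $z\ge0$ with $\sum_az_a/L_a\le1$,*
$$\rho+g\cdot z\le|z|\Big[\theta\cdot g+\frac1{2t}\sum_a(1-\theta_a)L_a+O(\eta^2)\Big].$$

*Proof:* Let $h_a=L_a^{-1}\int_0^{L_a}\log(1+s/t)\,ds=L_a/(2t)+O(\eta^2)$. Take
$$p(a)=Q^{-1}\Big(\theta_a+\frac{L_a}{2t}\Big)e^{g_a-h_a},$$
where $Q$ normalizes. By (5), the inequality $\rho+g\cdot z\le|z|\log Q$ holds at each $z=L_ae_a$. It also holds at $z=0$, and hence on the convex hull of these points. Finally, $\log Q\le Q-1$, and expanding the exponentials shows that $Q-1$ equals the stated bracket. □

**Lemma 3.** *Let $J\ge4$ be an integer. Let $\xi,g\in\mathbb R^k$ satisfy $\sum_a\xi_a=0$, $\|\xi\|\le1/2$, $\theta\cdot g=0$, and $\eta:=J/t+\|g\|=O(1)$. The next $J$ symbols can be coded with two pieces so that, for every string of length $J$ with counts $z$,*
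$$\rho+g\cdot z\le\frac{J^2}{8t}\big[2d-k\,\xi\cdot\theta+O(\|\xi\|^2)\big]+O(J/t+J\eta^2).$$

*Proof:* Put $L=J/2$ and $L_a=L(1+\xi_a)\in[L/2,3L/2]$. End the first piece as soon as its count vector $y$ satisfies
$$w(y):=\sum_ay_a/L_a>1-2/L.$$
Each symbol adds at most $2/L$ to $w$. At the stopping time, therefore, $w(y)\le1$ and $|y|\le3L/2$.

The length $L'=2L-|y|$ of the second piece is known when it begins. By then the empirical distribution has moved by $O(J/t)$, so its inner product with $g$ is $O(\eta^2)$. By Lemma 2 with all lengths equal to $L'$, the second piece contributes at most $dL'^2/(2t)+O(J\eta^2)$ to $\rho+g\cdot z$. Writing $y$ as a convex combination of $0$ and the points $L_ae_a$ gives
$$L'^2\le L^2\sum_a\frac{y_a}{L_a}(1-\xi_a)^2+8L.$$

Let $\rho_1$ be the increase in redundancy on the first piece. For any real $v$, it follows that
$$\rho+g\cdot z\le\rho_1+g'\cdot y+\frac{L^2}{2t}\,v\,w(y)+O(J/t+J\eta^2),\tag{12}$$
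where
$$g'_a=g_a+\frac L{2t}\cdot\frac{d(1-\xi_a)^2-v}{1+\xi_a}.$$
Choose $v$ so that $\theta\cdot g'+\frac1{2t}\sum_a(1-\theta_a)L_a=0$, namely
$$v=\frac{\sum_a\big[d\theta_a(1-\xi_a)^2/(1+\xi_a)+(1-\theta_a)(1+\xi_a)\big]}{\sum_a\theta_a/(1+\xi_a)}>0.$$
Up to $O(\|\xi\|^2)$, the numerator is $2d-(3d+1)\,\xi\cdot\theta$ and the denominator is $1-\xi\cdot\theta$. Hence $v=2d-k\,\xi\cdot\theta+O(\|\xi\|^2)$, and $g'=O(\eta)$.

Code the first piece by Lemma 2, with lengths $L_a$ and vector $g'$. Then $\rho_1+g'\cdot y\le O(J\eta^2)$. Since $w(y)\le1$, (12) proves the lemma. □

We now construct the strategies. If $T<4$ or $T>n^{2/5}$, then $\log T=O(1+\sqrt{T^3/n})$, and (7) implies both upper bounds. Assume from now on that $4\le T\le n^{2/5}$.

*The schedule.* Use $\tau_i=\lceil i^2\delta^2\rceil$, with $\delta=\sqrt n/m$. In the present range, $m\ge8$ and $\delta^2=T^2/n\le n^{-1/5}\le1/2$. Put
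$$i_0=\lfloor1/(2\delta^2)\rfloor,\qquad s_0=\tau_{i_0}\asymp n/T^2.$$
Then $1/(4\delta^2)\le i_0\le m/2$. The first $i_0$ blocks have length at most one, so coding is unconstrained up to time $s_0$.

Write $\sqrt{\tau_i}=i\delta+\varepsilon_i$, where $0\le\varepsilon_i\le1/(2i\delta)$ and $\varepsilon_m=0$. On expanding the squares below, the cross terms telescope to a nonpositive number. Hence
$$\sum_{i>i_0}(\sqrt{\tau_i}-\sqrt{\tau_{i-1}})^2\le m\delta^2+2\sum_{i=i_0}^m\varepsilon_i^2\le T+4.\tag{13}$$

*Upper bound in (3).* Use NML on the first $s_0$ symbols and Proposition 1 afterwards. By (6) and (13), the redundancy is at most $\log Z(s_0,0)+2d(T+4)$. Lemma 1 gives the claim.

*Upper bound in (4).* Divide $(s_0,n]$ into *segments* as follows. The last $2\lfloor m/4\rfloor$ blocks are merged into consecutive pairs, and every other nonempty block is a segment by itself. We spend two pieces on each pair and one on each single block, so at most $m$ pieces are used in all.

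For $l=0,1,\dots$, let segment $l$ be $(s_l,s_{l+1}]$, with length $J_l$ and counts $z_l$. Let $\theta^{(l)}$ be the empirical distribution at time $s_l$. The schedule gives $J_l=O(\delta\sqrt{s_l})$, and hence $s_{l+1}=O(s_l)$. For pairs, $J_l\ge4$, $J_l\asymp T$ and $s_l\ge n/4$.

Set $\gamma_l=kJ_l^2/(8s_l)$ for pairs and $\gamma_l=0$ otherwise, and put
$$\Lambda=\sum_l\gamma_l\asymp T,\qquad\Lambda_l=\sum_{l'>l}\gamma_{l'}.$$
For a constant $c\in(0,1/2]$ to be chosen, define
$$\alpha=\frac{c\,s_0}{s_0+T},\qquad\xi=\alpha(\theta^{(0)}-u),\qquad g_l=-\frac{\Lambda_l}{s_{l+1}}\big(\xi-(\xi\cdot\theta^{(l)})\mathbf 1\big),$$
where $\mathbf 1$ is the all-ones vector. The vector $g_l$ is known at time $s_l$. It satisfies $\theta^{(l)}\cdot g_l=0$ and $g_l\cdot z_l=-\Lambda_l\,\xi\cdot(\theta^{(l+1)}-\theta^{(l)})$. Summation by parts gives
$$\sum_l\big(g_l\cdot z_l+\gamma_l\,\xi\cdot\theta^{(l)}\big)=\Lambda\,\xi\cdot\theta^{(0)}.\tag{14}$$
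Moreover, with implied constants independent of $c$,
$$\eta_l:=\frac{J_l}{s_l}+\|g_l\|=O\Big(\frac\delta{\sqrt{s_l}}+\frac{T\|\xi\|}{s_l}\Big)=O(1).$$
Comparison with integrals yields
$$\sum_lJ_l\eta_l^2=O\big(\delta^2\log n+T^2\|\xi\|^2/s_0\big)=O\big(1+T^2\|\xi\|^2/s_0\big).\tag{15}$$

Code each pair by Lemma 3, and each single block by Lemma 2 with all lengths equal to $J_l$. Use the vector $g_l$ in both cases. The main terms in these lemmas are $dJ_l^2/(4s_l)$ and $dJ_l^2/(2s_l)$, respectively. We have
$$\frac{J^2}{4s}=(\sqrt{s+J}-\sqrt s)^2+O(J^3/s^2).$$
Using $(x+y)^2\le2x^2+2y^2$ on pairs, (13) shows that the main terms sum to at most $2d(T+4)+O(\sum_lJ_l\eta_l^2)$. The terms $J_l/s_l$ arise only on pairs, and they sum to $O(1)$.

By (14) and (15), the total increase in redundancy after time $s_0$ is therefore at most
$$2dT+O(1)-\Lambda\,\xi\cdot\theta^{(0)}+C_2T(1+T/s_0)\|\xi\|^2,$$
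for a constant $C_2$ independent of $c$. The last two terms equal $-\alpha(\Lambda-cC_2T)\|\theta^{(0)}-u\|^2$. Since $\Lambda\asymp T$, we can choose $c$, depending only on $k$, so that $cC_2T\le\Lambda/2$. The increase is then at most
$$2dT+O(1)-K\|\theta^{(0)}-u\|^2,\qquad K=\frac{\alpha\Lambda}2\asymp\frac{Ts_0}{s_0+T}.\tag{16}$$

The number $K$ does not depend on the data. We may thus code the first $s_0$ symbols with the weighted NML distribution (see [10]) proportional to $\exp\{\Phi(N(x))-K\|N(x)/s_0-u\|^2\}$. Its redundancy at time $s_0$ is exactly
$$\log Z(s_0,K)+K\|\theta^{(0)}-u\|^2.$$
Adding (16) and applying Lemma 1, we obtain on every sequence a redundancy of at most
$$\frac d2\log\Big(1+\frac n{T^3}\Big)+2dT+O(1).$$
Since $\log(1+T^3/n)=O(\sqrt{T^3/n})$, this proves the upper bound in (4) and completes the proof of Theorem 3. □
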